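# Which Redundant Rules Can Be Ordered Efficiently? A Dichotomy for Union-Closed Classes of Disjunctive Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant rules give a problem solver several routes to one subgoal. Greiner and Likuski reported that finding the cheapest derivation strategy is then NP-hard, and gave a fast algorithm for "direct-rule" knowledge bases. We work in their model: disjunctive rules, one query, independent lookups and uniform step costs. We determine the complexity of the task for every class of inference graphs that is closed under union. If every graph in the class has a *hierarchy*, which can be tested in linear time, an optimal strategy can be found with nearly linearly many arithmetic operations. Otherwise the task is strongly NP-hard. The graphs with a hierarchy are exactly those whose rules can be chosen without regard to superior goals. For union-closed classes, and assuming P ≠ NP, this confirms a precise form of Greiner and Likuski's conjecture about tractability. When lookups have positive cost, the task is also strongly NP-hard on their trellis graphs.

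## 1 Motivation

A backward-chaining system reduces its query to subgoals and looks these up until one lookup succeeds. Its expected cost depends on the order of these steps. If the rules form a tree, the best order can be found quickly [Garey, 1973; Smith, 1989]. Explanation-based learning (EBL) adds redundant rules, however, and the system must then also choose a route to each subgoal.

[Greiner and Likuski, 1989] call this task OptDS. They solve it efficiently when every subgoal with several parents has a rule directly from the query. They also state that it is NP-hard in general; a proof appears in [Greiner, 1991]. They conjecture that efficient algorithms exist only where the choices made at a subgoal remain valid at the goals above it.

Two small examples show how fine the boundary is. Suppose the query reduces to $a$ and to $b$, and each of these reduces to $v$. There is no direct rule to $v$, yet the choice is easy: reach $v$ through whichever of $a,b$ is more likely to succeed. Now let $a$ also reduce to a new subgoal $x$. We will see that OptDS is strongly NP-hard on knowledge bases assembled from copies of these five rules.

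The closest later work concerns weighted completion time, which is the limit of OptDS for small probabilities. Scheduling unit jobs under OR-precedence constraints is strongly NP-hard [Johannes, 2005], even on bipartite graphs [Happach and Schulz, 2020]. The undirected version, expanding search, is NP-hard on cacti when edge lengths are part of the input [Wang and Averbakh, 2022]. Approximation algorithms appear in [Happach et al., 2020; Griesbach et al., 2023]. Each of these hardness results treats one family of graphs. Here we show that *every* graph outside an explicit tractable class generates a hard family, with only the number of copies and the probabilities available to encode an instance.

Section 2 defines the model and the tractable class. Section 3 states and proves the results. Section 4 draws consequences for EBL and for the related problems.

## 2 Framework

**Strategies and Their Costs:** An *inference graph* is a finite directed graph with a root $r$, the query, from which every node can be reached. An arc $u\to v$ is a rule that reduces goal $u$ to subgoal $v$. Cycles are allowed. The lookup at $v$ succeeds with probability $p_v$, independently of the others.

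Initially only $r$ is *reached*. A *reduction* $R_v$ reaches a new node $v$ along an arc from a reached node, at cost $i$. A *lookup* $L_v$ tests a reached node, at cost $d$. A *strategy* $\Theta$ is a legal sequence of distinct steps that includes $L_v$ whenever $p_v>0$. Execution stops at the first success. Writing $c(\alpha)$ for the cost of step $\alpha$, the expected cost is

$$E(\Theta)=\sum_{\alpha\in\Theta}c(\alpha)\prod_{L_v\text{ before }\alpha}(1-p_v).$$

OptDS asks for a strategy that minimizes $E$. Lookups of probability zero can always be dropped, and we drop them.

The costs $i>0$ and $d\ge0$ are fixed rationals. We scale them to integers and put $\ell=i+d$. *Strongly NP-hard* means NP-hard even when the probabilities are fractions with polynomially bounded denominators.

We use one known algorithm. On a tree with $n$ nodes, OptDS can be solved with $O(n\log n)$ arithmetic operations. Once subtrees with no positive probability are deleted, this is the least-cost fault detection problem with forest precedence constraints [Garey, 1973; Monma and Sidney, 1979].

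**Hierarchies:** A *hierarchy* is a partition of the nodes into classes, arranged in a rooted tree whose root class is $\{r\}$. For $v\ne r$, let $\Pi(v)$ be the parent of the class containing $v$. We require, for each $v\ne r$:

- **(H1)** Every node of $\Pi(v)$ has an arc to $v$.
- **(H2)** Every arc into $v$ starts in $\Pi(v)$ or in a class below $\Pi(v)$.

A direct-rule knowledge base has a hierarchy of singletons. Put each node with several parents under $r$, and each other node under its only parent. Larger classes allow much more. For example, take any sequence of layers below $r$, with all arcs from each layer to the next. Such a graph can have exponentially many spanning trees and no direct redundant rule.

**Conflicts:** A set $Z$ of nodes is *rooted* if it contains $r$ and all its nodes can be reached from $r$ within $Z$. A *conflict over* a rooted set $Z$ consists of distinct nodes $a,b,v,x\notin Z$ such that:

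- there are arcs from $Z$ to $a$ and to $b$, but none to $v$ or $x$;
- $a\to x$ and $b\to v$ are arcs, and $b\to x$ is not;
- at least one of $v\to x$ and $a\to v$ is an arc.

The conflict is a *detour* if $v\to x$ is an arc, and an *overlap* otherwise. The five rules of Section 1 form an overlap.

**Combining Knowledge Bases:** The *union* of inference graphs is formed by taking disjoint copies and identifying their roots. It represents independent bodies of knowledge about one query. A class is *union-closed* if it contains the union of any two of its members, equal or not.

More generally, we can *attach* $G$ to another inference graph by identifying the root of $G$ with any node of that graph. Call $G$ *stable* if, for every choice of probabilities on $G$, it has a directed spanning tree with the following property. Wherever $G$ is attached, and whatever the probabilities outside $G$, some optimal strategy uses no rule of $G$ outside that tree. This is our formal reading of the condition in Greiner and Likuski's conjecture.

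## 3 The Complexity of Finding an Optimal Strategy

**Theorem 1.** *Fix rational costs $i>0$ and $d\ge0$.*

*(a) Given an inference graph with $n$ nodes and $m$ rules, one can decide in time $O(n+m)$ whether it has a hierarchy. If it does, an optimal strategy can be found with $O(m+n\log n)$ arithmetic operations.*

*(b) If $G$ is any fixed inference graph without a hierarchy, OptDS is strongly NP-hard on unions of copies of $G$.*

*Hence OptDS on a union-closed class is solvable in polynomial time if every member has a hierarchy, and is strongly NP-hard otherwise.*

The *trellis* of [Greiner and Likuski, 1989] has nodes $0,\dots,n$, root $0$, and all arcs $j\to j+1$ and $j\to j+2$. Trellises do not form a union-closed class, but the same method applies to them.

**Theorem 2.** *For fixed rational costs $i,d>0$, OptDS is strongly NP-hard on trellises.*

**Theorem 3.** *For fixed rational costs $i>0$ and $d\ge0$, the following are equivalent: $G$ has a hierarchy; $G$ is stable; $G$ has no conflict.*

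Subsection 3.1 proves Theorem 1(a) and shows that a graph without conflicts has a hierarchy. Subsection 3.2 proves both hardness results. Subsection 3.3 proves Theorem 3.

### 3.1 Graphs with a Hierarchy

**Prefer the Most Promising Parent:** In each class choose a *leader* of largest probability. The *leader tree* joins each $v\ne r$ to the leader of $\Pi(v)$. By (H1) it is a spanning tree of $G$.

**Lemma 1.** *If $G$ has a hierarchy, some optimal strategy uses no rule of $G$ outside the leader tree. This remains true when $G$ is attached to another graph.*

*Proof.* Every strategy reaches a node of $\Pi(v)$ before it reaches $v$. Indeed, consider the first node it reaches in any class strictly below $\Pi(v)$. By (H2), the arc used starts in $\Pi(v)$ or below it, and the latter is impossible for the first such node.

Now take an optimal strategy. In each non-root class, list the nodes as $v_1,v_2,\dots$ by nonincreasing probability, with the leader first. Rename the $k$th reduction into the class as $R_{v_k}$, and the $k$th lookup in the class as $L_{v_k}$.

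The $k$th lookup follows at least $k$ reductions into its class, so every lookup is still legal. Every reduction $R_v$ now occurs after the leader of $\Pi(v)$ has been reached, so it can use its arc in the leader tree. All nodes of positive probability are still looked up. The sequence of step costs is unchanged, and no prefix has a larger failure probability than before. The new strategy is therefore optimal. ∎

**Finding the Hierarchy:** Suppose a hierarchy exists. By (H2), an arc increases class depth by at most one. With (H1), this shows that the depth of a node's class equals its distance from $r$. It follows that $\Pi(v)$ is exactly the set of in-neighbors of $v$ in the preceding breadth-first layer. These sets are the non-leaf classes, and the leaf classes may be split into singletons.

So compute these sets by breadth-first search, and check that any two are equal or disjoint. To do this, mark each node with the first set containing it. Each later set must be wholly unmarked, or else carry a single mark and have the size of the set with that mark. Make the unmarked nodes singletons, and check that the members of each class have the same $\Pi$. This gives a tree of classes satisfying (H1). Finally, test (H2) for each arc using preorder and postorder numbers.

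All this takes time $O(n+m)$. Lemma 1 and the tree algorithm complete the proof of Theorem 1(a).

**Conflicts Are the Only Obstacle:**

**Lemma 2.** *An inference graph with no conflict has a hierarchy.*

*Proof.* We use induction on the number of nodes, the one-node case being trivial. Let $A$ be the set of out-neighbors of $r$ other than $r$, and let $B$ be the set of nodes outside $A\cup\{r\}$. For $a\in A$, let $B(a)$ be its set of out-neighbors in $B$.

Any two sets $B(a),B(b)$ are equal or disjoint. Otherwise, after exchanging $a$ and $b$ if necessary, we can choose $v\in B(a)\cap B(b)$ and $x\in B(a)\setminus B(b)$. These give a conflict over $\{r\}$.

Partition $A$ into groups $A_1,A_2,\dots$ according to the value of $B(a)$. Let $D_j\subseteq B$ be the set of nodes reachable from $A_j$ by paths whose later nodes all lie in $B$. The sets $D_j$ cover $B$. We claim that they are disjoint.

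If not, take two such paths $a_0,\dots,a_p$ and $b_0,\dots,b_q$ that start in different groups and end at the same node, with $p+q$ least. They share only their last node. We cannot have $p=q=1$, so assume $q\ge2$. Put

$$Z=\{r\}\cup\{a_h:h\le p-2\}\cup\{b_h:h\le q-3\},\qquad (a,b,v,x)=(a_{p-1},b_{q-2},b_{q-1},b_q).$$

The set $Z$ is rooted and has arcs to $a$ and $b$. The root has no arc into $B$. Any other arc from $Z$ to $v$ or $x$ would give a shorter pair of paths, and so would an arc $b\to x$. Thus we have a detour, a contradiction. This proves the claim.

Choose $a_j\in A_j$, and let $G_j$ be the graph induced on $\{a_j\}\cup D_j$, rooted at $a_j$. A conflict over $Z$ in $G_j$ would be a conflict over $Z\cup\{r\}$ in $G$. By induction, $G_j$ has a hierarchy. Enlarge its root class to $A_j$ and place that class under $\{r\}$.

Conditions (H1) and (H2) are immediate for the nodes of $A$. They carry over for the nodes of $D_j$, because all arcs into $D_j$ start in $A_j\cup D_j$, and the members of $A_j$ have the same out-neighbors in $B$. ∎

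### 3.2 Graphs without a Hierarchy

We turn each conflict into a *switch* with two modes. The best cost for given modes is a quadratic function of those modes. We cancel its linear part and encode a coloring problem in its quadratic part.

**Replace Probabilities by Weights:** Fix a rooted set $U\ne\{r\}$ and weights $w_u\ge0$ on $U\setminus\{r\}$. A *plan* is a legal ordering of exactly the steps $R_u,L_u$ for $u\in U\setminus\{r\}$. Its total cost is $T=\ell(|U|-1)$. Let $C(\alpha)$ be the cost spent up to and including step $\alpha$, and put

$$W=\sum_u w_u\,C(L_u).$$

The connection between $E$ and $W$ is classical; see [Kelly, 1982]. We need a quantitative form.

**Lemma 3.** *Suppose the weights are integers. Let $S=\sum_u(w_u+1)$ and $0<\varepsilon\le1/(4S^2T)$. Set $p_u=\varepsilon w_u+\varepsilon^2$ on $U\setminus\{r\}$, and $p_u=0$ elsewhere. Then every optimal strategy is a plan that minimizes $W$.*

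*Proof.* The probabilities sum to at most $\varepsilon S$. A strategy that is not a plan contains all the steps of a plan and a further reduction. Its expected cost is at least $(T+1)(1-\varepsilon S)>T$, so it is not optimal.

For any set of lookups,

$$1-\sum p_u\ \le\ \prod(1-p_u)\ \le\ 1-\sum p_u+\tfrac12\Big(\sum p_u\Big)^2.$$

The product therefore differs from $1-\varepsilon\sum w_u$ by at most $\varepsilon^2S^2$. Summing over the steps of a plan gives

$$\Big|E-\Big(T-\varepsilon T\sum_u w_u+\varepsilon W\Big)\Big|\le\varepsilon^2S^2T\le\varepsilon/4.$$

Since $W$ is an integer, a plan with smaller $W$ has smaller $E$. ∎

**Three Kinds of Switch:** Give $L_u$ weight $w_u$, and give reductions weight zero. A *block* $\beta$ is a set of steps, with total weight $w(\beta)$, total cost $c(\beta)>0$, and *rate* $\rho(\beta)=w(\beta)/c(\beta)$.

A switch has four nodes $a,b,v,x$ and two modes, with the following blocks.

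| Kind | Mode $+$ | Mode $-$ |
|---|---|---|
| detour | $\{R_a,R_x,L_x\}$, $\{R_b,L_b\}$, $\{R_v,L_v\}$ | $\{R_b,R_v,R_x,L_b,L_v,L_x\}$ |
| overlap | $\{R_a,R_v,L_v\}$, $\{R_x,L_x\}$, $\{R_b,L_b\}$ | $\{R_b,R_v,L_b,L_v\}$, $\{R_a,R_x,L_x\}$ |
| trellis | $\{L_x\}$, $\{L_a\}$, $\{R_b,L_b\}$, $\{R_v,L_v\}$ | $\{R_x,L_x\}$, $\{R_a,L_a\}$, $\{L_b\}$, $\{L_v\}$ |

An order of a block is *admissible* if its reductions occur in the order listed and each precedes its own lookup, when that lookup is in the block. The *surplus* of $\alpha\in\beta$ is $w(\alpha)-\rho(\beta)c(\alpha)$. The surpluses in a block sum to zero. The block is *tight* if every nonempty proper prefix of every admissible order has negative total surplus.

For each mode define

$$g^\pm(\theta)=\sum_{\beta\text{ in mode }\pm}\max\{0,\ w(\beta)-\theta c(\beta)\},\qquad g=g^+-g^-.$$

For each kind we now give *base weights* and two fixed thresholds $\theta_1>\theta_2$. Each display lists the thresholds and all the block rates, at the base weights.

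*Detour.* Take $(w_a,w_b,w_v,w_x)=(0,\ d+\frac i2,\ d+\frac i4,\ d+\frac{9i}4)$. Then

$$\frac{w_x}{d+2i}>\theta_1=\frac{d+17i/8}{d+2i}>\frac{w_b+w_v+w_x}{3\ell}=1>\theta_2=\frac{2d+5i/8}{2d+i}>\frac{w_b}{\ell}>\frac{w_v}{\ell}>0.$$

The inequality $\theta_2>w_b/\ell$ reduces to $5di+i^2>0$. We get

$$g(\theta_1)=w_x-\theta_1(d+2i)=\tfrac i8,\qquad g(\theta_2)=\theta_2(2d+i)-w_b-w_v=-\tfrac i8.$$

*Overlap.* Let $\eta=i^2/(3d+6i)$, and take $(w_a,w_b,w_v,w_x)=(0,\ d+\eta,\ d+2i-\eta,\ \ell-\eta)$. Then

$$\frac{w_b+w_v}{2\ell}=1>\theta_1=1-\frac\eta{4\ell}>\frac{w_v}{d+2i}>\frac{w_x}\ell>\theta_2=1-\frac{5\eta}{2i}>\frac{w_x}{d+2i}>\frac{w_b}\ell>0.$$

The two inequalities following $\theta_2$ hold because $5\eta(d+2i)<2i^2$ and $\eta(2d+3i)<i^2$. We get

$$g(\theta_1)=2\ell\theta_1-w_b-w_v=-\tfrac\eta2,\qquad g(\theta_2)=w_x-w_b-i\theta_2=\tfrac\eta2.$$

*Trellis* (only for $d>0$). Let $\theta_1=\ell^2/d^2$ and $\theta_2=1$. Take $(w_a,w_b,w_v,w_x)=(d+\frac i3,\ \theta_1d+\frac i3,\ d+\frac{2i}3,\ \theta_1d+\frac{2i}3)$. Then

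$$\frac{w_x}d>\frac{w_b}d>\theta_1>\frac{w_x}\ell>\frac{w_b}\ell>\frac{w_v}d>\frac{w_a}d>\theta_2>\frac{w_v}\ell>\frac{w_a}\ell>0,$$

where we used $w_b/\ell>\ell/d>w_v/d$. We get

$$g(\theta_1)=w_x-w_b=\tfrac i3,\qquad g(\theta_2)=w_a-w_v=-\tfrac i3.$$

All blocks are tight at the base weights. This is clear for a block with one lookup. The other two blocks have rate 1. In them each reduction has surplus $-i$, and the lookups have surpluses $(i/2,\ i/4,\ 9i/4)$ and $(\eta,\ 2i-\eta)$ respectively. A nonempty prefix that lacks the last reduction has surplus at most $-i+3i/4$ or $-i+\eta$, both negative. A proper prefix that contains every reduction omits only steps of positive surplus.

Now change $w_b,w_v,w_x$ by amounts $\Delta_b,\Delta_v,\Delta_x$. All the inequalities above are strict. So there is a rational constant $\delta_0>0$ such that changes of size at most $\delta_0$ have these properties:

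- **(S1)** All blocks stay tight.
- **(S2)** The rate of each listed block stays in a fixed bounded interval of positive numbers. For each kind of switch, these intervals are disjoint and avoid $\theta_1,\theta_2$.
- **(S3)** The quantity $\Gamma=g(\theta_1)+g(\theta_2)$ equals $\Delta_x-\kappa\Delta_b-\Delta_v$. Here $\kappa=2$ for an overlap and $\kappa=1$ otherwise.

**Assembling the Switches:** We need $J$ switches of one kind, each with its own changes of size at most $\delta_0$. We also need $2N$ *filler* nodes, $N$ of weight $\ell\theta_1$ and $N$ of weight $\ell\theta_2$. A filler's reduction and lookup form one tight block.

For Theorem 1(b), Lemma 2 gives a conflict in $G$ over some set $Z$. Take the union of $J+2N$ copies of $G$. Use the conflict as a switch in $J$ copies, and use its node $b$ as a filler in the others. Let $U$ consist of the switches, the fillers and all copies of $Z$. Call the non-root nodes in the copies of $Z$ *heavy*.

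For Theorem 2, let $U$ be a whole trellis. Its non-root nodes form $2N$ consecutive groups (filler, heavy), followed by $J$ groups ($x,b,a,v$, heavy).

In both cases, give every heavy node the same integer weight $H$, larger than $T$ times the sum of the other weights.

Let $\sigma\in\{+1,-1\}^J$ choose a mode for each switch. For $\theta\ge0$, let $P_\sigma(\theta)$ be the total cost of those blocks, from the fillers and the chosen modes, whose rate exceeds $\theta$. For a block $\beta$ define

$$e(\beta)=\min\sum_{k<|\beta|}(-S_k)\,\frac{c(\alpha_k)+c(\alpha_{k+1})}2.$$

The minimum is over admissible orders $\alpha_1,\alpha_2,\dots$, and $S_k$ is the surplus of the first $k$ steps. Finally, put

$$\Phi(\sigma)=\frac12\int_0^\infty P_\sigma^2+\sum_\beta e(\beta).$$

**Lemma 4.** *In either construction, $\min W=W_0+\min_\sigma\Phi(\sigma)$, where $W_0$ is computable in polynomial time.*

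The last part of the proof combines the block argument of [Sidney, 1975] with the familiar area interpretation of $W$; see [Goemans and Williamson, 2000].

*Proof.* Completion times are integers. By the choice of $H$, a plan that minimizes $W$ also minimizes the sum of the completion times of the heavy lookups. Call its steps up to the last heavy lookup its *opening*.

*Modes in a union.* The $k$th heavy lookup finishes no earlier than $k\ell$, and all these bounds can be met together. So the opening consists exactly of the steps at heavy nodes. Within $U$, the only possible parents of a switch's $x$ are its $a$ and $v$. Those of $v$ are $a$, $b$ and $x$.

In a detour, assign mode $+$ if $R_a$ precedes $R_x$. Otherwise $x$ is reached from $v$, and $v$ from $b$; assign mode $-$. In an overlap, $R_a$ always precedes $R_x$. Assign mode $+$ if $R_a$ precedes $R_v$. Otherwise $v$ is reached from $b$; assign mode $-$.

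In every case the plan orders each block of the assigned mode admissibly. The steps after the opening that lie in no block belong to nodes $a$ and have weight zero. Give them rate zero.

*Modes in a trellis.* The reached set never omits two consecutive nodes below its largest member. So if $\nu_k$ switches lie before the $k$th heavy node, the $k$th heavy lookup performed finishes no earlier than $k\ell+2i\nu_k$. All these bounds are met by moving from left to right, skipping the fillers and crossing each switch through $\{x,a\}$, $\{b,v\}$ or $\{b,a\}$. Since $d>0$, equality in the last bound forces the opening to consist of the heavy steps and one such pair of reductions per switch. After that, every unreached node has a reached parent.

The pair $\{b,a\}$ is never needed. Use $\{x,a\}$ in the opening instead, replace the later $R_x$ by $R_b$, and let the earlier of the lookups at $x$ and $b$ be $L_x$. This is legal, and it does not increase $W$ because $w_x>w_b$. The pairs $\{x,a\}$ and $\{b,v\}$ leave exactly the blocks of modes $+$ and $-$.

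*The cost for given modes.* Measure time from the end of the opening, and let $M(\alpha)$ be the midpoint of the time interval of a later step $\alpha$. Then $W=W_0+\sum w(\alpha)M(\alpha)$. The constant $W_0$ is the heavy nodes' contribution, plus the total remaining weight times the sum of $d/2$ and the opening's cost.

Give each step the rate of its block, and split its weight into $\rho(\alpha)c(\alpha)$ and its surplus. For the first part, summing over ordered pairs of steps,

$$\sum_\alpha\rho(\alpha)c(\alpha)M(\alpha)=\frac12\sum_{\alpha,\alpha'}c(\alpha)c(\alpha')\,\rho(\text{the later of }\alpha,\alpha')\ \ge\ \frac12\int_0^\infty P_\sigma^2.\tag{1}$$

This holds because the integral equals the same double sum with the smaller of the two rates. Equality holds exactly when the steps of positive cost occur in order of nonincreasing rate.

For the second part, summation by parts shows that a block $\beta$ contributes

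$$\sum_k(-S_k)\big(M(\alpha_{k+1})-M(\alpha_k)\big).$$

By tightness this is at least $e(\beta)$. Equality holds if the block is run without interruption in its best admissible order. Thus $W\ge W_0+\Phi(\sigma)$.

Conversely, given any $\sigma$, perform a corresponding opening. Then run the blocks by nonincreasing rate, each in its best order, and finish with the steps of rate zero. This is a plan. The only blocks that depend on another block are $\{R_v,L_v\}$ in a detour and $\{R_x,L_x\}$ in an overlap, and each has a lower rate than the block it needs. The plan attains $W_0+\Phi(\sigma)$. ∎

**A Coloring Problem:** A signing of a finite set of points $(s,t)$ is *balanced* for a linear form if the signs sum to zero on every level set of that form.

We reduce from 2-2 Set Splitting. The input is a family of four-element sets, and the question is whether the elements can be signed $\pm1$ so that each set sums to zero. This problem is NP-complete [Guruswami, 2004; Charikar et al., 2011]. The next lemma is a variant of the hardness of three-direction discrete tomography [Gardner et al., 1999], and its doubling step is standard in that field.

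**Lemma 5.** *From an instance of 2-2 Set Splitting one can construct, in polynomial time, a set $\Omega\subset\mathbb Z^2$ with polynomially bounded coordinates such that:*

- *for a yes-instance, some signing is balanced for all of $s$, $t$, $s+t$ and $2s+t$;*
- *for a no-instance, no signing is balanced for all of $s$, $t$ and $s+t$.*

*Proof.* Number the sets $1,\dots,q$ and put $\tau_c=q^2+c$. Number the elements too, discarding any that lie in no set. Suppose element $z$ lies in the sets $c_1<\dots<c_k$. Starting at $3q^3z$, take the closed walk with increments

$$\tau_{c_1},\dots,\tau_{c_k},\ -\tau_{c_1},\dots,-\tau_{c_k}.$$

Its positions $s_0,\dots,s_{2k-1}$ are distinct. Indeed, relative to the start they are zero, the prefix sums and the proper suffix sums of $\tau_{c_1},\dots,\tau_{c_k}$. A sum of $h\ge1$ terms lies in $(hq^2,(h+1)q^2]$, and a proper prefix has a smaller sum than the suffix of the same length. The walks of different elements occupy disjoint ranges.

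For each element create the points $X_h=(s_h,-s_h)$ and $Y_h=(s_{h+1},-s_h)$, with indices modulo $2k$. Call the set of all these points $\Omega_0$.

The nonempty level sets of $s$ are the pairs $\{X_h,Y_{h-1}\}$, and those of $t$ are the pairs $\{X_h,Y_h\}$. So balance for $s$ and $t$ means that, for each element, all the $Y_h$ share one sign and all the $X_h$ have the other. Regard the sign of the $Y_h$ as the sign of the element.

Each of the lines $s+t=\tau_c$ and $s+t=-\tau_c$ contains exactly one $Y$-point from each element of set $c$. The only other occupied line is $s+t=0$. It contains all the $X$-points, whose total sign is minus that of the $Y$-points. Hence $\Omega_0$ can be balanced for $s,t,s+t$ exactly when the sets can be split.

Finally, let $\Omega=\Omega_0\cup(\Omega_0+(K,-2K))$, where $K$ exceeds the range of each of these three forms on $\Omega_0$. The two copies share no level set of those forms, which gives the second claim. For the first claim, sign the translated copy oppositely to the original. The translation preserves $2s+t$, so that form is balanced as well. ∎

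**The Task Is Strongly NP-hard:** We now prove Theorems 1(b) and 2. Let $\Omega=\{(s_j,t_j):1\le j\le J\}$, and use one switch for each point. The constants in the estimates below depend only on $i$ and $d$.

Write the contribution of switch $j$ to $P_\sigma$ as $m_j+\sigma_jf_j$, where $m_j$ and $f_j$ do not depend on $\sigma$. These are step functions with values in $\frac12\mathbb Z$. They are bounded by a constant and supported in a fixed interval.

The fillers contribute $P_0=N\ell(\mathbf 1_{[0,\theta_1)}+\mathbf 1_{[0,\theta_2)})$. A block contributes $\min\{w(\beta),\theta c(\beta)\}$ to $\int_0^\theta P_\sigma$, and the two modes of a switch have equal total weight. Hence $\int_0^\theta f_j=-g_j(\theta)/2$, and so $\int P_0f_j=-N\ell\,\Gamma_j/2$.

Let $e_j^\pm$ be the sum of $e(\beta)$ over mode $\pm$ of switch $j$. Expanding the square in $\Phi$ gives

$$\Phi(\sigma)=\Phi_0+Q(\sigma)+\sum_j\sigma_j\Big(h_j-\frac{N\ell}2\Gamma_j\Big),\tag{2}$$

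where $\Phi_0$ is efficiently computable and independent of $\sigma$, and

$$Q(\sigma)=\frac12\int\Big(\sum_j\sigma_jf_j\Big)^2,\qquad h_j=\frac{e_j^+-e_j^-}2+\int f_j\sum_km_k.$$

For given switch weights, neither $Q$ nor $h_j$ depends on $N$. Also $h_j=O(J)$.

*Provisional weights.* For switch $j$ set

$$(\Delta_b,\Delta_v,\Delta_x)=\delta\,(s_j,\ t_j,\ \kappa s_j+t_j).$$

Here $1/\delta$ is a polynomially bounded integer, large enough that all changes have size at most $\delta_0/2$. By (S3), each $\Gamma_j$ is zero. Write $Q^\circ$ and $h_j^\circ$ for the values at these weights.

By the table, the rate of each block differs from its base value by a positive constant times $\delta$ times one of

$$0,\qquad s_j,\qquad t_j,\qquad s_j+t_j,\qquad 2s_j+t_j.$$

The forms $s$, $t$ and $s+t$ all occur in each kind of switch. By (S2), different blocks of the table never have equal rates, even in different switches. Therefore each jump of $\sum_j\sigma_jf_j$ at a positive rate equals $\pm c(\beta)/2$ times the sum of the signs on one level set of the form belonging to $\beta$.

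For a yes-instance, some $\sigma$ makes all these jumps vanish. The function is zero for large $\theta$, so $Q^\circ(\sigma)=0$.

For a no-instance, every $\sigma$ leaves a nonzero jump. All provisional rates are multiples of $1/D$, for some polynomially bounded integer $D$. The function then has absolute value at least $1/2$ on an interval of length $1/D$. Thus $Q^\circ(\sigma)\ge\gamma$, where $\gamma=1/(8D)$.

*Final weights.* Add $\xi_j=2h_j^\circ/(N\ell)$ to the weight $w_x$ of switch $j$. Then $\xi=\max_j|\xi_j|=O(J/N)$. Provided $\xi\le\delta_0/2$, property (S3) gives $N\ell\,\Gamma_j/2=h_j^\circ$.

This adjustment changes each $m_j$ and $f_j$ by $O(\xi)$ in $L^1$ norm. It changes each $e(\beta)$ by $O(\xi)$, since $e(\beta)$ is a minimum of finitely many fixed linear functions of the weights. So $Q$ changes by $O(J^2\xi)$, and each $h_j$ by $O(J\xi)$. With $\Phi_0$ evaluated at the final weights, (2) gives

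$$\Phi(\sigma)=\Phi_0+Q^\circ(\sigma)+O(J^3/N)\qquad\text{for all }\sigma.$$

Choose a polynomially bounded $N$ for which $\xi\le\delta_0/2$ and this error is at most $\gamma/3$. By Lemma 4, the sets can be split if and only if

$$\min W\le W_0+\Phi_0+\gamma/2.$$

It remains to bound the numbers. The $h_j^\circ$ have a polynomially bounded common denominator. This is because they are built from fixed rational linear functions of the provisional weights, and from integrals of $\frac14\mathbb Z$-valued step functions with breakpoints in $\frac1D\mathbb Z$. The final weights thus have a polynomially bounded common denominator too, and $H$ can be polynomially bounded.

Clear denominators and apply Lemma 3 with $\varepsilon=1/(4S^2T)$. The resulting probabilities have polynomially bounded denominators, and any optimal strategy reveals $\min W$. This proves Theorems 1(b) and 2. ∎

### 3.3 When Do Local Choices Survive?

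We now prove Theorem 3. By Lemma 2, a graph with no conflict has a hierarchy. By Lemma 1, a graph with a hierarchy is stable. It remains to show that a graph with a conflict is not stable.

Use a conflict over $Z$ as a single switch at its base weights, and make $Z\setminus\{r\}$ heavy. Attach $G$ at the root of a star with $N$ leaves, which serve as fillers. Consider two contexts $k=1,2$, where in context $k$ every filler has rate $\theta_k$. Use the same $H$, scale factor and $\varepsilon$ in both. Lemma 3 then assigns the same probabilities to $G$ in both.

The proof of Lemma 4 applies unchanged. The expansion used for (2) gives

$$\Phi(+)-\Phi(-)=O(1)-N\ell\,g(\theta_k).$$

Since $g(\theta_1)$ and $g(\theta_2)$ have opposite signs, for large $N$ the two contexts strictly prefer opposite modes.

Every optimal strategy minimizes $W$. It therefore follows the preferred mode and attains equality in (1), so its reductions after the opening occur in order of nonincreasing rate.

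- In a detour, mode $+$ places $R_x$ before $R_v$, so $x$ is reached from $a$. Mode $-$ places $R_x$ before $R_a$, so $x$ is reached from $v$.
- In an overlap, mode $+$ places $R_v$ before $R_b$ and $R_x$, so $v$ is reached from $a$. Mode $-$ places $R_v$ before $R_a$ and $R_x$, so $v$ is reached from $b$.

No spanning tree of $G$ serves both contexts. ∎

## 4 Conclusions

**Lessons for EBL Systems:** Very little learning can destroy tractability. Take the chain $0\to1\to2\to3\to4$ and learn the shortcuts $0\to3$ and $1\to4$. Then $(a,b,v,x)=(1,3,4,2)$ is an overlap, so OptDS is strongly NP-hard on unions of this graph.

Even a direct rule can have this effect if the knowledge base is already redundant. The graph with arcs $r\to u$, $u\to y$, $u\to y'$, $y\to z$ and $y'\to z$ has a hierarchy. Learning $r\to y$ creates the detour $(a,b,v,x)=(y,u,y',z)$. By Theorem 1(a), a learner can test in linear time whether a proposed rule leaves the graph with a hierarchy.

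**Related Ordering Problems:** With $i=1$ and $d=0$, minimizing $W$ is the problem of scheduling unit jobs on one machine under OR-precedence constraints. Apply Subsection 3.2 to the five-rule overlap. It shows that this problem is strongly NP-hard even when the precedence graph is bipartite and each component has at most four jobs. This sharpens the weighted unit-job hardness results of [Johannes, 2005] and [Happach and Schulz, 2020].

An undirected five-cycle through the root, read as arcs in both directions, contains a detour. So expanding search with vertex weights is strongly NP-hard with unit edge lengths, on five-cycles and pendant edges that share only the root. This sharpens the weighted-recovery-time result of [Wang and Averbakh, 2022] for cacti.

The tractable class is not contained in the submodular search model of [Fokkink et al., 2019]. In the first example of Section 1, adding $b$ to the target set $\{v\}$ needs no extra reduction, whereas adding it to $\{a,v\}$ needs one.

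**Extensions:** The algorithm relies on uniform costs, since Lemma 1 exchanges steps within a class. Conjunctive rules and multiple queries are not treated. Apart from the trellises, our hardness results concern union-closed classes. The conjecture needs some assumption of this kind, since OptDS on a single fixed graph is easy whether or not that graph is stable.

**Results:** For disjunctive rules with uniform costs and independent lookups, one condition testable in linear time determines the complexity of OptDS on every union-closed class. Unless P = NP, such a class admits a polynomial-time algorithm exactly when all its graphs are stable. In that case $O(m+n\log n)$ arithmetic operations suffice.
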